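\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Gaussian Noise Is a Minimax-Optimal Training Corruption\\
for Black-Box Recovery with Low-Entropy Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A denoising auto encoder (DAE) is trained once and then reused as a prior for many linear inverse problems. We ask which corruption it should be trained on, and how much its training loss can guarantee. The corruption may be any Markov kernel that is fixed before the prior and before the uniformly random orientation of the sensor. The solver calls the network as a black box and knows only that its training loss is nearly optimal. The sensor takes $m\le p_0N$ measurements of a signal in the unit ball of $\R^N$, with $p_0<1$ fixed, using one of $e^H$ matrices chosen at random. Put
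\[
C=\frac N2\log\Big(1+\frac{m}{N-m}\big(1-e^{-2H/N}\big)\Big).
\]
When $H=o(mN)$ and $C/\log N\to\infty$, we prove that $C$ is the sharp minimax threshold for the log covering number of the prior. Below it, Gaussian training noise, a suitable sensor and a constant number of calls give any fixed accuracy for every prior. Above it, for every corruption and every sensor, there are priors and nearly optimal networks with which $e^{o(C)}$ calls do asymptotically no better than the pseudo-inverse. The lower bound also covers a single matrix. There, no choice of training noise turns inverse-polynomial excess loss and the restricted isometry property into a recovery guarantee with polynomially many calls.
\end{abstract}

\section{Introduction}

In a linear inverse problem one observes
\[
y=Ax,\qquad A\in\R^{m\times N},\quad m<N,
\]
and must reconstruct $x$ with the help of a prior. Compressive sensing, inpainting and super-resolution differ only in $A$, so it is attractive to learn the prior once and use it for all of them. We determine how far this is possible when the prior is a denoiser of which only the training loss is known.

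\medskip\noindent\textbf{Projection Priors}
Following Bora et al.\ \cite{bora}, the works \cite{shah,raj} recover $x$ by alternating a gradient step with a projection onto the range of a generator. Dhaliwal and Hambrook \cite{dh} replace the projection by one pass through a DAE trained on Gaussian noise of five strengths, and apply the resulting method, DAE-PGD, to all three problems above. Their theorem assumes the restricted isometry property (RIP), and it assumes that the DAE is an approximate projection \emph{at every input}. Training provides something weaker: a small error \emph{on average over the training inputs}. They bridge the gap with the expectation that sufficiently diverse training noise will make the network accurate on the iterates too.

\medskip\noindent\textbf{Other Corruptions}
Networks have also been trained to undo masks, blurs and learned perturbations \cite{vincent,chang,bansal,hu}. This raises two questions. Can some corruption make the training loss a substitute for the projection hypothesis? And when the sensor is not known at training time, is some corruption better than Gaussian noise?

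\medskip\noindent\textbf{Sensor Entropy}
The answers depend on a resource that the RIP does not see. A guarantee based on the training loss must hold for every network with that loss, including one that misbehaves on the inputs a given sensor tends to produce. Randomness in the sensor protects against such a network. We therefore let the sensor choose its matrix from a list of size $e^H$. A fixed operator has $H=0$, a random mask has $H\le N\log2$, and a random sign pattern has $H=N\log 2$. With $p=m/N\le p_0<1$, define
\begin{equation}\label{eq:C}
\varphi(s)=1-e^{-2s/N},\qquad
C=\frac N2\log\Big(1+\frac{p\,\varphi(H)}{1-p}\Big)\asymp m\min\Big\{1,\frac HN\Big\}.
\end{equation}
For sensors in uniformly random orientation and black-box solvers, our contributions are as follows.
\begin{itemize}
\item If $C/\log N\to\infty$, a dithered form of DAE-PGD with Gaussian training noise and a random list of matrices recovers every prior of log covering number at most $(1-\eta)C$, to any fixed accuracy. It needs inverse-polynomial excess loss and $O(1)$ calls (Theorem~\ref{thm:upper}).
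\item For every corruption and every sensor, worst-case recovery with $Q$ calls and excess loss $\varepsilon$ fails beyond $(1+\eta)C+O(\log(NQ/\varepsilon)+H/N)$ (Theorem~\ref{thm:lower}).
\item So the second question has a negative answer, including the leading constant, when $H=o(mN)$, $C/\log N\to\infty$ and the sensor is optimized (Corollary~\ref{cor:capacity}). The first has a negative answer for polynomial $Q$ and $1/\varepsilon$ (Corollary~\ref{cor:rip}).
\end{itemize}

\section{Algorithm and Results}

\subsection{Notation}
We write $\norm{\cdot}$ for the Euclidean norm, $P_V$ for the orthogonal projection onto $V$, and $d=N-m$. The volume of a set in its own dimension is $|\cdot|$, and $\omega_j$ is the volume of the unit ball of $\R^j$. Logarithms are natural. Throughout, $1\le m\le p_0N$. The letter $c$ denotes a large constant that may change from line to line and depends only on the fixed parameters $p_0,\eta,\delta$.

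\subsection{Denoising Auto Encoders and Sensors}
A \emph{prior} $P$ is a distribution on the unit ball of $\R^N$. A \emph{corruption} $K$ is a Markov kernel from $\R^N$ to a standard Borel space $\mathcal W$. It may be nonlinear, may mix any number of degradations, and may reveal which one it used. A \emph{denoiser} is a measurable map $f\colon\mathcal W\to\R^N$.

\begin{definition}[$\varepsilon$-trained]
Let $x\sim P$, $w\sim K(x,\cdot)$ and $f^*(w)=\E[x\mid w]$. A denoiser $f$ is $\varepsilon$-trained if its loss $\E\norm{f(w)-x}^2$ is within $\varepsilon$ of the minimum. Equivalently, $\E\norm{f(w)-f^*(w)}^2\le\varepsilon$.
\end{definition}

\begin{definition}[Sensor]
A sensor of entropy $H=\log L$ is a random list $A_1,\dots,A_L$ of $m\times N$ matrices in which each row space $V_j$ is a uniformly distributed $m$-dimensional subspace. The joint law is arbitrary.
\end{definition}

Any fixed list of rank-$m$ matrices becomes a sensor when it is multiplied on the right by one uniformly random orthogonal matrix. This expresses that the corruption was not tailored to the operator. Section~\ref{sec:cons} removes the rotation for isotropic corruptions.

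The choices are made in the following order. First $K$, the law of the sensor and the solver are fixed. Then $P$ is chosen, and the list is drawn independently of it. Next an $\varepsilon$-trained $f$ is chosen; it may depend measurably on $P$ and on the list. Finally $x\sim P$ and a uniform $J\in\{1,\dots,L\}$ are drawn. The \emph{solver} receives the list, $J$ and $y=A_Jx$, makes at most $Q$ adaptive calls to $f$, and outputs $\hat x$. It may be randomized and has unlimited computation. The pseudo-inverse $\hat x=P_{V_J}x$ makes no calls and has mean squared error at most $1-p$.

\subsection{Algorithm}
The algorithm has a small parameter $\alpha$, runs for $T$ rounds and makes $n$ calls in each. Put
\[
\sigma_*^2=\frac{1-p}{m\,\varphi(H)},\qquad r_t=(1-\alpha)^t,\qquad \sigma_t^2=(1+4\alpha)\,r_t^2\sigma_*^2,
\]
so that $C=\frac N2\log(1+1/(N\sigma_*^2))$. The \emph{Gaussian corruption} draws a precision $s$ uniformly from $(0,\sigma_T^{-2})$ and outputs $(s,x+z/\sqrt s)$ with $z\sim\cN(0,I)$. Below, $\mathrm{round}$ maps a vector to the nearest point of $N^{-2}\mathbb Z^N$ after a fresh uniformly random shift of that grid.

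\begin{algorithm}[h]
\caption{Dithered DAE-PGD}\label{alg}
\textbf{Input:} $y$, a matrix $A$ with orthonormal rows, a denoiser $f$\qquad\textbf{Output:} $x_T$
\begin{algorithmic}[1]
\State $x_0\gets0$
\For{$t=0,\dots,T-1$}
\State $b_t^2\gets\frac{1-p}{m}\min\{\norm{y-Ax_t}^2/p,\ (1+2\alpha)r_t^2\}$,\quad $\tau_t^2\gets\sigma_t^2-b_t^2$
\State $w_t\gets x_t+p^{-1}A^T(y-Ax_t)+\tau_tz_t$ with $z_t\sim\cN(0,I)$
\For{$n$ independent repetitions}
\State draw $s$ uniformly from $(0,(1-\alpha)\sigma_t^{-2})$ and $z'\sim\cN(0,I)$
\State $w'\gets w_t+(1/s-\sigma_t^2)^{1/2}z'$,\quad $\tilde x\gets\mathrm{round}(f(s,w'))$
\State record as a candidate the point where the line through $w'$ and $\tilde x$ meets $x_t+(z')^\perp$
\Statex \hspace{3.5em}(record $x_t$ if there is no unique such point)
\EndFor
\State $x_{t+1}\gets$ a candidate $v$ that minimizes $\norm{y-Av}$
\EndFor
\end{algorithmic}
\end{algorithm}

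Line 4 is the unit gradient step of \cite{dh} for the normalized matrix $A/\sqrt p$, plus a dither. The dither brings the total noise to a prescribed level and hides which matrix was used. Line 8 removes the correlation between the new error and the old noise, as in orthogonal AMP \cite{maping}.

\subsection{Theoretical Results: Recovery}

\begin{theorem}\label{thm:upper}
Fix $p_0,\eta,\delta\in(0,1)$. There are constants $\alpha,T,n,c_0$ with the following property. Let $N\to\infty$ with $m\le p_0N$ and $C/\log N\to\infty$. Use the Gaussian corruption and a sensor whose $L$ matrices are independent and have orthonormal rows. Suppose that the support of $P$ is covered by $e^k$ balls of radius $\delta/c_0$, where $k\le(1-\eta)C$, and that $f$ is $N^{-c_0}$-trained. Then, for large $N$, Algorithm~\ref{alg} satisfies
\[
\Pr(\norm{x_T-x}>\delta)\le\delta .
\]
\end{theorem}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:upper}}]
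We take $\alpha$ small in terms of $p_0$ and $\eta$. Let $T$ be least with $r_T\le\delta$, and choose $n$ with $T(1-\alpha/2)^n\le\delta/2$. By \eqref{eq:C}, both $m/\log N$ and $H/\log N$ tend to infinity, and $2C\le\sigma_*^{-2}\le c'C$ with $c'$ depending only on $p_0$. Also
\begin{equation}\label{eq:b}
b_t^2\le(1-\alpha)\varphi(H)\sigma_t^2,\qquad \tau_t^2\ge\alpha\sigma_t^2\ge1/(cm).
\end{equation}
Partition the support into at most $e^k$ cells of diameter at most $2\delta/c_0$. Except with probability $e^{-\alpha C}$, the cell containing $x$ has mass at least $e^{-k-\alpha C}$. Fix such an $x$. All estimates below are uniform in $P$ and $x$. Steps 1--3 analyze the \emph{ideal run}, which uses $f^*$ in place of $f$.

\medskip\noindent\emph{Step 1: many noise levels are good.}
Fix $t<T$, and put $\bar s=\sigma_t^{-2}$ and $h(s)=(r_t^{-2}+s/N)^{-1}$. A call $(s,w')$ is \emph{good} if $\norm{f^*(s,w')-x}^2\le(1-8\alpha)h(s)$. For a Brownian motion $W$ in $\R^N$, let
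\[
\Delta_s=f^*(s,x+W_s/s)-x,\qquad
Z_s=\int e^{\ip{x'-x}{W_s}-s\norm{x'-x}^2/2}\,P(dx').
\]
The integrand is proportional to the posterior weight of $x'$, so It\^o's formula gives
\[
\log Z_{\bar s}=\int_0^{\bar s}\ip{\Delta_s}{dW_s}-\frac12\int_0^{\bar s}\norm{\Delta_s}^2ds .
\]
By the exponential martingale inequality, the first integral is at most $\frac\alpha2\int_0^{\bar s}\norm{\Delta_s}^2ds+\alpha C$, except with probability $e^{-\alpha^2C}$.

For large $c_0$ we have $\bar s(2\delta/c_0)^2\le\alpha C$. Jensen's inequality on the cell of $x$, with barycenter $\bar x$, then gives $\log Z_{\bar s}\ge-k-2\alpha C+\ip{\bar x-x}{W_{\bar s}}$. The last term is a centered Gaussian of variance at most $\alpha C$. Hence, except with probability $2e^{-\alpha^2C}$,
\begin{equation}\label{eq:energy}
\int_0^{\bar s}\norm{\Delta_s}^2ds\le\frac{2(1-\eta+4\alpha)}{1-\alpha}\,C .
\end{equation}
On the other hand, $\int_0^{\bar s}h=N\log(1+r_t^2\bar s/N)\ge2C/(1+4\alpha)$, and $h\le r_t^2\le c'C/\bar s$. Suppose the $s<(1-\alpha)\bar s$ for which $(s,x+W_s/s)$ is good had measure less than $\alpha\bar s$. Then the integral in \eqref{eq:energy} would be at least $(1-8\alpha)(2/(1+4\alpha)-2c'\alpha)C$, which is impossible for small $\alpha$.

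Given $x+W_{\bar s}/\bar s=w$, the vector $x+W_s/s$ has the law of the vector $w'$ formed from $w_t=w$ in line 7. Call $w$ \emph{promising} if a call formed from it is good with probability at least $\alpha/2$. By Markov's inequality, a sample of $\cN(x,\sigma_t^2I)$ is promising except with probability $4e^{-\alpha^2C}=N^{-\omega(1)}$.

\medskip\noindent\emph{Step 2: a representation of the sensor.}
The subspace $V=V_J$ is uniform. The ideal run uses it only by applying $P_V$ to $R=nT+1$ adaptively chosen \emph{probes}: the vector $x$, and the difference between $x$ and each candidate. We reveal $V$ one probe at a time.

Take independent $g_i\sim\cN(0,I)$ and $\beta_i\sim\mathrm{Beta}(\frac{m-i+1}2,\frac{d-i+1}2)$ for $i\le R$, independent of the solver's randomness. Given orthonormal $e_1,v_1,\dots,e_{i-1},v_{i-1}$, add a unit vector $e_i$ orthogonal to them so that the span contains probe $i$. Let $v_i$ be the normalized component of $g_i$ orthogonal to these $2i-1$ vectors. Let $P_V$ act on $\mathrm{span}(e_i,v_i)$ as the projection onto $\sqrt{\beta_i}\,e_i+\sqrt{1-\beta_i}\,v_i$. By rotation invariance the unrevealed part of $V$ remains uniform in the orthogonal complement, so this produces the correct law. Put $G=[g_1,\dots,g_R]$ and $\xi=\sqrt{\log N}$.

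Say the run is \emph{alive} at round $t$ if $\norm{x-x_j}\le r_j$ for all $j\le t$. Write $Y\lesssim B$ if for every $D$ there is $c_D$ such that, for large $N$, the event $\{\text{alive at the current round},\ Y>c_DB\}$ has probability at most $N^{-D}$. In Steps 2 and 3, the symbols $O(\cdot)$ and $o(\cdot)$ allow the same exceptional probabilities. Chi-squared tail bounds give
\[
|\sqrt{\beta_i}-\sqrt p|+|\sqrt{1-\beta_i}-\sqrt{1-p}|+\norm{v_i-g_i/\sqrt N}\lesssim\xi/\sqrt N .
\]
Suppose that a probe $u$ satisfies
\begin{equation}\label{eq:orth}
\max_i|\ip u{g_i}|\lesssim\xi(1+\norm u).
\end{equation}
Then $|\ip u{v_i}|\lesssim\xi(1+\norm u)/\sqrt N$. We have $P_Vu=\sum_iq_i(\sqrt{\beta_i}\,e_i+\sqrt{1-\beta_i}\,v_i)$, where
\[
q_i=\sqrt{\beta_i}\ip u{e_i}+\sqrt{1-\beta_i}\ip u{v_i}=\sqrt p\,\ip u{e_i}+O\big(\xi(1+\norm u)/\sqrt N\big).
\]
Set $\gamma_i=q_i\sqrt{(1-p)/(pm)}$. Substitution gives
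\begin{equation}\label{eq:rep}
\Big|\frac{\norm{P_Vu}}{\sqrt p}-\norm u\Big|+\Big\|\frac{P_Vu}p-u-G\gamma\Big\|\lesssim\frac{\xi(1+\norm u)}{\sqrt m},
\qquad\norm\gamma^2=\frac{1-p}{pm}\norm{P_Vu}^2 .
\end{equation}

\medskip\noindent\emph{Step 3: the ideal run contracts.}
We show by induction that $u=x-x_t$ satisfies \eqref{eq:orth}. This is clear for $t=0$. Assume it for $t$. By \eqref{eq:rep}, the minimum in line 3 is its first term, and
\[
\zeta:=w_t-x=X+\tau_tz_t,\qquad\norm{X-G\gamma}\lesssim\xi\tau_t,\qquad\norm\gamma=b_t .
\]
Here $X=P_Vu/p-u$, and $z_t$ is independent of $G$, $X$, $\gamma$, $\tau_t$ and the event of being alive.

Let $\Gamma$ be an $N^{-3}$-net of $\{\gamma'\in\R^R:\norm{\gamma'}^2\le(1-\alpha)\sigma_t^2\}$ with at most $N^c$ points. For $\gamma'\in\Gamma$, let $\E_{\gamma'}$ refer to the jointly Gaussian model
\[
\zeta=G\gamma'+\tau'z,\qquad\tau'^2=\sigma_t^2-\norm{\gamma'}^2 .
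\]
In each model $\zeta\sim\cN(0,\sigma_t^2I)$. The likelihood ratio of $\cN(X,\tau_t^2I)$ to $\cN(G\gamma',\tau'^2I)$ has second moment
\[
\big(1-(1-\tau_t^2/\tau'^2)^2\big)^{-N/2}\exp\frac{\norm{X-G\gamma'}^2}{2\tau'^2-\tau_t^2}.
\]
For the $\gamma'$ nearest to $\gamma$ this is $N^{O(1)}$. Apply Cauchy--Schwarz conditionally on $G$ and the past, bound the term for this $\gamma'$ by the sum over $\Gamma$, and use Jensen's inequality. We find that for every $D$ there is $c_D$ such that every $\psi$ with values in $[0,1]$ satisfies
\begin{equation}\label{eq:dom}
\E[\psi(G,\zeta);\text{alive}]\le N^{c_D}\max_{\gamma'\in\Gamma}\big(\E_{\gamma'}\psi(G,\zeta)\big)^{1/2}+N^{-D}.
\end{equation}
So estimates of the type $\lesssim$ pass from the Gaussian models to the run. Also, by Step 1, $w_t$ is promising except with probability $N^{-\omega(1)}$.

Consider one call in a Gaussian model. Put $\kappa^2=1/s-\sigma_t^2\ge\alpha/s$ and $\zeta'=w'-x=\zeta+\kappa z'$. Given $s$, the vectors $g_i-s\gamma_i'\zeta'$ and $z'-s\kappa\zeta'$ are isotropic Gaussians of variance at most one, independent of $\zeta'$. The space $\Pi=\mathrm{span}(\zeta',\tilde x-x)$ depends only on $s$, $\zeta'$ and the rounding shift. The projections of those vectors onto $\Pi$ therefore have norm $\lesssim\xi$. Since $s\kappa\ge\sqrt{\alpha s}$ and $s|\gamma_i'|\le\sqrt s$, we get
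\begin{equation}\label{eq:plane}
\sqrt s\,|\ip u{\zeta'}|+\max_i|\ip u{g_i}|\lesssim|\ip u{z'}|+\xi\norm u\quad\text{simultaneously for all }u\in\Pi .
\end{equation}
Moreover $\norm{\zeta'}^2=(1+o(1))N/s$. Neither statement mentions $\gamma'$, so both hold in the run by \eqref{eq:dom}.

Let $x+u$ be the intersection point in line 8. Then $u\in\Pi$ and $|\ip u{z'}|=|\ip{x_t-x}{z'}|\lesssim\xi$. By \eqref{eq:plane}, $u$ satisfies \eqref{eq:orth}. The default candidate satisfies it by hypothesis. This closes the induction.

Now suppose the call is good. As $h(s)\ge1/c$, rounding changes little, and
\[
\norm{\tilde x-x}^2\le(1-8\alpha+o(1))h(s)<\norm{\zeta'}^2 .
\]
Thus $\tilde x\ne w'$. Since $(w',z')$ has a density, the intersection point $x+u$ exists almost surely, and $\tilde x-x=(1-a)u+a\zeta'$ for some real $a$. If $\norm u>(1-3\alpha)r_t$, then \eqref{eq:plane} shows that the cosine between $u$ and $\zeta'$ is $o(1)$. Minimizing over $a$ gives
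\[
\norm{\tilde x-x}^2\ge\frac{1-o(1)}{\norm u^{-2}+\norm{\zeta'}^{-2}}\ge(1-o(1))(1-3\alpha)^2h(s),
\]
a contradiction. So a good call yields a candidate within $(1-3\alpha)r_t$ of $x$. The first estimate in \eqref{eq:rep} holds for all candidates, so the selected one is within $r_{t+1}$ of $x$. The ideal run is therefore alive at round $T$ except with probability $T(1-\alpha/2)^n+o(1)\le\delta/2+o(1)$.

\medskip\noindent\emph{Step 4: the dither hides the list.}
The trained denoiser may depend on the list, so we need the law of $w_t$ given the list. Let $\iota$ be the log-likelihood ratio of $\cN(x+X,\tau_t^2I)$ to $\cN(x,\sigma_t^2I)$ at $w_t$:
\[
\iota=-\frac N2\log\Big(1-\frac{b_t^2}{\sigma_t^2}\Big)+\frac{\norm X^2-b_t^2\norm{z_t}^2+2\tau_t\ip X{z_t}}{2\sigma_t^2}.
\]
By \eqref{eq:b} and convexity, the first term is at most $(1-\alpha)H$. While the run is alive, $\norm X=(1+o(1))b_t\sqrt N+O(\xi\sigma_t)$. Since $Nb_t^2/\sigma_t^2\le2H$ and $\xi^2=o(H)$, the second term is $o(H)$ in probability.

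Let $\nu_V$ be the law of $w_t$ given $V$, restricted to the event that the run is alive and $\iota\le(1-\alpha/2)H$. The second restriction discards probability $o(1)$. The density of $\nu_V$ with respect to $\cN(x,\sigma_t^2I)$ is at most $e^{(1-\alpha/2)H}$. The $V_j$ are independent, so Cauchy--Schwarz gives
\begin{equation}\label{eq:soft}
\E\Big\|\frac1L\sum_j\nu_{V_j}-\E\nu_V\Big\|_{L^1}\le\big(e^{(1-\alpha/2)H}/L\big)^{1/2}=o(1).
\end{equation}

Let $\psi(w)$ be the probability that $\norm{f-f^*}>N^{-4}$ at a call formed from $w_t=w$. If $x\sim P$ and $w\sim\cN(x,\sigma_t^2I)$, the law of that call is at most $c$ times the training law. Hence $\E\psi(w)\le cN^{8-c_0}$ for every list. The bound \eqref{eq:soft} controls all test functions at once, including those that depend on the list. Combine it with \eqref{eq:dom} for $D=1$, whose constant does not depend on $c_0$, and average over $x$. For large $c_0$ we conclude that, with probability $1-o(1)$, every call of the ideal run made while it is alive has $\norm{f-f^*}\le N^{-4}$.

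Two vectors this close are rounded differently with probability at most $N^{-3/2}$. So the real and ideal runs agree while the latter is alive, except with probability $o(1)$.
\end{proof}

\subsection{Theoretical Results: No Corruption Does Better}

\begin{theorem}\label{thm:lower}
Fix $p_0,\eta\in(0,1)$. There is a constant $c$ with the following property. Let $m\le p_0N$, $Q\ge1$ and $0<\varepsilon\le1$, and let $M$ be an integer with
\[
\log M\ge(1+\eta)C+c\big(\log(NQ/\varepsilon)+H/N\big).
\]
For every corruption and every sensor of entropy $H$, there are a random prior, uniform on $M$ points and independent of the list, and a random $\varepsilon$-trained denoiser, such that every solver making at most $Q$ calls has
\[
\E\norm{\hat x-x}^2\ge1-p-c/m .
\]
\end{theorem}

The denoiser will withhold a signal from any informative query that could have been computed from the measurements of that signal. A geometric lemma shows that such queries are rare in training, whatever the corruption.

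We may assume $N\ge c$, since otherwise the conclusion is vacuous. In this subsection, choose $\alpha=\alpha(p_0,\eta)>0$ so that $q=(1+\alpha)^2p$ is less than one and $q/(1-q)\le(1+\eta)p/(1-p)$. In particular $1-q\ge1/c$. Put
\[
\Psi(s)=-\tfrac N2\log(1-q\varphi(s)),\qquad\lambda=\log(NQ/\varepsilon),\qquad\theta=e^{-\lambda}.
\]
Let $\mu$ be uniform on the shell $\Sigma=\{x:\frac12\le\norm x^N\le1\}$. Measuring $x$ on $V$ reveals the $d$-dimensional flat $x+V^\perp$, whose \emph{foot} is $a=P_Vx$. For a flat $F$, let $\mu_F$ be uniform on $F\cap\Sigma$. Call $F$ \emph{central} if $\norm a^2\le(1+\alpha)p$. Call it \emph{rich for $B$} if it is central and $\mu_F(B)>\theta$.

We use two published inequalities.
\begin{itemize}
\item[(I)] (Schneider \cite{schneider}, Gardner \cite{gardner}; see \cite[Theorem 1.3]{dpp}.) Let $dF$ be the measure on $d$-flats obtained from a uniform $V$ and Lebesgue measure for the foot in $V$. Among bounded Borel sets $D\subset\R^N$ of given volume, a ball maximizes $\int|D\cap F|^{N+1}dF$.
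\item[(II)] (Baernstein--Taylor \cite{bt}.) Let $\nu$ be the uniform probability measure on the unit sphere, and let $\chi$ be bounded and nondecreasing. Then $\int_E\int_{E'}\chi(\ip uv)\,d\nu(u)\,d\nu(v)$ does not decrease when $E$ and $E'$ are replaced by concentric caps of the same measures.
\end{itemize}
Comparing a cap with its base and with the ball around its base gives, for $0\le b\le1$,
\begin{equation}\label{eq:cap}
\tfrac1{2N}(1-b^2)^{(N-1)/2}\le\nu\{u:u_1\ge b\}\le(1-b^2)^{(N-1)/2}.
\end{equation}

\begin{lemma}\label{lem:flats}
Let $F=x+V^\perp$ with $x\sim\mu$ and an independent uniform $V$. Let $B\subset\Sigma$ be Borel with $\mu(B)=e^{-t}$.
\begin{itemize}
\item[(a)] If $\Pr(F\text{ is rich for }B)\ge e^{-s}$, then $t\le\Psi(s)+c(\lambda+s/N)$.
\item[(b)] If $t\ge t_0:=(1+\eta)C+c(\lambda+H/N)$, then $\Pr(F\text{ is rich for }B)\le\theta\mu(B)/L$.
\end{itemize}
\end{lemma}

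\begin{proof}[\textbf{Proof of Lemma~\ref{lem:flats}}]
Put $\Lambda=c_1(\lambda+s/N)$ with $c_1$ large. For a central foot $a$, let $R(a)=(1-\norm a^2)^{1/2}\ge1/c$, and let $O(a)$ be the ball with center $a$ and radius $R(a)+2/N$. Call $a$ \emph{heavy} if $|B\cap O(a)|>e^{-\Lambda}|O(a)|$, and \emph{light} otherwise.

\medskip\noindent\emph{Step 1: few rich flats have a light foot.}
The law of $F$ has density $|F\cap\Sigma|/|\Sigma|\le2\omega_d/\omega_N$ with respect to $dF$. For a ball of radius $\rho$, the integral in (I) is at most $\omega_m\rho^m(\omega_d\rho^d)^{N+1}$. Now $m+d(N+1)=N(d+1)$ and $\omega_m\omega_d\le2^{N/2}\omega_N$. So (I) gives, for every bounded Borel $D$,
\begin{equation}\label{eq:moment}
\E\big(|D\cap F|/\omega_d\big)^{N+1}\le2^N\big(|D|/\omega_N\big)^{d+1}.
\end{equation}
Partition the central feet into at most $(cN)^N$ cells of diameter at most $1/N$, on each of which $R$ varies by at most $1/N$. Consider a cell that contains a light point $a_0$. Put $R_0=R(a_0)$ and $D=B\cap O(a_0)$, so that $|D|/\omega_N\le ce^{-\Lambda}R_0^N$.

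If the foot $a$ of $F$ is in this cell, then $F\cap\Sigma\subset O(a_0)$. Also $|F\cap\Sigma|\ge(1-2^{-d/N})\omega_dR(a)^d$, because the inner radius of this annulus is at most $2^{-1/N}R(a)$. So if $F$ is rich, then $|D\cap F|/\omega_d\ge e^{-\lambda}R_0^d/c$. By \eqref{eq:moment} and Markov's inequality, this has probability at most
\[
2^N\big(ce^{-\Lambda}R_0^N\big)^{d+1}\big(ce^{\lambda}R_0^{-d}\big)^{N+1}\le e^{cN\lambda-d\Lambda},
\]
since the powers of $R_0$ combine to $R_0^m\le1$. As $\lambda\ge\log N$ and $d\ge N/c$, the sum over all cells is at most $e^{-s}/2$ for large $c_1$.

Hence the foot is central and heavy with probability at least $e^{-s}/2$. Its direction is uniform and independent of its length. So there is $\rho$ with $\rho^2\le(1+\alpha)p$ for which the set $E$ of unit vectors $e$ with $\rho e$ heavy has $\nu(E)\ge e^{-s}/2$.

\medskip\noindent\emph{Step 2: many heavy feet force $B$ to be large.}
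A single heavy foot gives $t\le\Lambda+cN$. This proves (a) unless $\Lambda/N$ is below a small constant, which we now assume.

Put $R'=(1-\rho^2)^{1/2}+2/N$. Let $e$ be uniform on $E$ and let $Z$ be uniform in the unit ball. Then $\Pr(\rho e+R'Z\in B)>e^{-\Lambda}$. Write $B_r$ for the set of unit vectors $u$ with $ru\in B$. Replace $E$ and every $B_r$ by caps of the same measure around the first coordinate axis, obtaining $E^*$ and $B^*$. The indicator of $\norm{ru-\rho e}\le R'$ is nondecreasing in $\ip ue$. Applying (II) for each $r$ gives
\[
\Pr(X\in B^*)>e^{-\Lambda},\qquad X=\rho e^*+R'Z,\quad e^*\text{ uniform on }E^* .
\]
Each of the following three events has probability at most $ce^{-2\Lambda}$.
\begin{itemize}
\item $Z_1>2\sqrt{\Lambda/N}$. Indeed $\Pr(Z_1>b)\le(1-b^2)^{N/2}$.
\item $e_1^*>b_0$, where $(1-b_0^2)^{(N-1)/2}=e^{-s-2\Lambda}$. This follows from \eqref{eq:cap}. Since $s/N\le\Lambda$, we have $b_0^2\le\varphi(s)+c\Lambda/N$.
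\item $\nu(B_{\norm X})>e^{-t+2\Lambda}$. Since $\mu(B)\ge N\int\nu(B_r)\,dr$, the radii concerned have Lebesgue measure at most $e^{-2\Lambda}/N$. The density of $\norm X$ is at most $N/R'$, because a sphere meets a ball in area no larger than the surface area of that ball.
\end{itemize}
So some outcome with $X\in B^*$ avoids all three. For its radius $r\ge2^{-1/N}$, the cap $B_r^*$ contains a vector whose first coordinate is at most
\[
b=2^{1/N}\big(\rho b_0+2R'\sqrt{\Lambda/N}\big),\qquad b^2\le q\varphi(s)+c\Lambda/N\le1-1/c .
\]
By \eqref{eq:cap}, $e^{-t+2\Lambda}\ge(1-b^2)^{N/2}/(2N)$. Taking logarithms gives $t\le\Psi(s)+c\Lambda$, which is (a).

\medskip\noindent\emph{Step 3: the fixed point.}
Let $C_q=\frac N2\log(1+q\varphi(H)/(1-q))$. Direct calculation gives $\Psi(C_q+H)=C_q$ and $0\le\Psi'\le q$. By concavity, $C_q\le(1+\eta)C\le cN$. Suppose that $t\ge C_q$ and that the conclusion of (b) fails. Part (a) with $s=t+H+\lambda$ yields
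\[
t\le C_q+q(t-C_q+\lambda)+c\big(\lambda+(t+H)/N\big).
\]
Thus $(1-q-c/N)(t-C_q)\le c(\lambda+H/N)$. This contradicts $t\ge t_0$ once the constant in $t_0$ is large.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
Put $\kappa=t_0+\lambda$. We may assume $\log M\ge\kappa+4\lambda$. The prior is uniform on independent samples $S_1,\dots,S_M$ from $\mu$, and $x=S_I$ with $I$ uniform.

Let $\bar K=\int K(x,\cdot)\,\mu(dx)$. Take the Lebesgue decomposition of the joint law $\mu(dx)K(x,dw)$ with respect to $\mu\otimes\bar K$. Let $\ell(x,w)$ be infinite on a null set that carries the singular part, and a finite density of the absolutely continuous part elsewhere. For $\bar K$-almost every $w$, the set $\{\ell(\cdot,w)=\infty\}$ is $\mu$-null and $\int\ell(x,w)\,\mu(dx)\le1$.

\medskip\noindent\emph{Step 1: hidden pairs are rare in training.}
Call a pair $(x,w)$ \emph{hidden} if $\ell(x,w)>e^\kappa$ and, for some $j$,
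\[
x+V_j^\perp\ \text{ is rich for }\ \{x'\in\Sigma:\ell(x',w)\ge\ell(x,w)\}.
\]
We claim that a training pair $x\sim\mu$, $w\sim K(x,\cdot)$, which is independent of the list, is hidden with probability at most $2\theta$.

If $\ell(x,w)=\infty$, the displayed set is null. By polar coordinates at $x$, it meets almost every flat through $x$ in a null set. So the singular part contributes nothing.

For the other part, fix $w$ and put $B_u=\{\ell(\cdot,w)>u\}$. Its contribution is
\[
\E\int\ell(x,w)\mathbf 1_{\text{hidden}}\,\mu(dx)=\int_0^\infty\E\,\mu\{x\in B_u:(x,w)\text{ hidden}\}\,du,
\]
where the expectation is over the list. The range $u\le e^{t_0}$ gives at most $e^{t_0}\mu(B_{e^\kappa})\le\theta$. For $u>e^{t_0}$ we have $\mu(B_u)\le e^{-t_0}$. If $x\in B_u$ and $(x,w)$ is hidden, then some $x+V_j^\perp$ is rich for $B_u$. By Lemma~\ref{lem:flats}(b) and a union bound, the integrand is at most $\theta\mu(B_u)$. Since $\int\mu(B_u)\,du\le1$, the claim follows.

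\medskip\noindent\emph{Step 2: the denoiser.}
Write $\ell_i=\ell(S_i,w)$. Give index $i\ge1$ the weight $h_i(w)=0$ if $(S_i,w)$ is hidden, and $h_i(w)=\ell_i$ otherwise. Add an index $0$ with $S_0=0$ and $h_0=\theta M$. Let $n=\lceil1/\theta\rceil$. Draw independent standard exponential variables $E_{il}$ for $0\le i\le M$ and $1\le l\le n$, once and for all. The $l$-th \emph{winner} at $w$ is the smallest index that minimizes $E_{il}/h_i(w)$. Define $f(w)$ as the average of $S_i$ over the $n$ winners.

In training, the posterior of $I$ given $w$ and the points is $\pi_i=\ell_i/\sum_j\ell_j$ when all $\ell_j$ are finite. Otherwise $I$ is almost surely the only index with $\ell_i=\infty$, and $\pi$ is the point mass there. Thus $f^*(w)=\sum_i\pi_iS_i$. Given $w$, the points and the list, the winners are independent with law $\pi'_i\propto h_i(w)$. We pass from $\pi$ to $\pi'$ by adding index $0$ and then conditioning away the hidden indices. So
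\[
d_{TV}(\pi,\pi')\le\frac{h_0}{h_0+\sum_j\ell_j}+\pi\{i:(S_i,w)\text{ hidden}\}.
\]
The last term has mean at most $2\theta$ by Step 1. The first vanishes if some $\ell_j$ is infinite. Elsewhere the points and $w$ have joint density $\sum_j\ell_j/M$ with respect to $\mu^{\otimes M}\otimes\bar K$, so its mean is at most $h_0/M=\theta$. Adding variance and squared bias gives
\[
\E\norm{f(w)-f^*(w)}^2\le1/n+4\,\E\,d_{TV}(\pi,\pi')\le13\theta .
\]
By Markov's inequality, $f$ is $\varepsilon$-trained except with probability $13/N$. On that event we replace it by $f^*$.

\medskip\noindent\emph{Step 3: the solver never sees $x$.}
We may assume $\norm{\hat x}\le1$. Run the solver with the denoiser constructed as above but with index $I$ deleted, and call this the \emph{null run}. Condition on the list, $J$, $I$, $y$, the other points, the variables $E_{il}$ and the solver's randomness. The null run is then fixed, while $x$ has law $\mu_F$ for $F=x+V_J^\perp$. The mean of $\mu_F$ is its foot. So the null run has mean squared error at least
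\[
\E\norm{x-P_{V_J}x}^2=(1-p)\,\E\norm x^2\ge1-p-2/N .
\]
By Chebyshev's inequality, $F$ is central except with probability $c/m$. Suppose it is central, and let $w$ be a query of the null run. If $h_I(w)>e^\kappa$, then $(x,w)$ is not hidden, and therefore
\[
\mu_F\{x':\ell(x',w)\ge\ell(x,w)\}\le\theta .
\]
For $x\sim\mu_F$ this inequality has probability at most $\theta$. Hence $h_I(w)\le e^\kappa$ at all queries of the null run, except with probability $Q\theta$.

In that case $I$ can beat index $0$ only if $E_{Il}/E_{0l}\le e^\kappa/(\theta M)$ for some $l$. This has probability at most $ne^\kappa/(\theta M)\le\theta$. If $I$ never wins, the real run receives the same answers as the null run. The runs thus differ with probability at most $c/m+(Q+1)\theta+13/N\le c/m$. Squared errors are at most $4$, and the theorem follows.
\end{proof}

\begin{corollary}\label{cor:capacity}
Fix $p_0,\eta,\delta\in(0,1)$. Let $N\to\infty$ with $m\le p_0N$, $H=o(mN)$ and $C/\log N\to\infty$. Consider the priors whose support is covered by $e^k$ balls of radius $\delta/c_0$.
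\begin{itemize}
\item[(a)] If $k\le(1-\eta)C$, then the Gaussian corruption, some sensor of entropy $H$, excess loss $N^{-c_0}$ and $O(1)$ calls give error at most $\delta$ with probability at least $1-\delta$ for every such prior.
\item[(b)] If $k\ge(1+\eta)C$ and $\log(Q/\varepsilon)=o(C)$, then every corruption, every sensor of entropy $H$ and every solver have worst-case mean squared error at least $1-p-o(1)$.
\end{itemize}
\end{corollary}

\begin{proof}
Part (a) is Theorem~\ref{thm:upper}. By \eqref{eq:C}, we have $m\to\infty$ and $H/N=o(C)$. So (b) follows from Theorem~\ref{thm:lower} with $\eta/2$ in place of $\eta$.
\end{proof}

Some upper bound on $H$ is needed. If the row space is drawn afresh from the uniform distribution, so that $H=\infty$, then training on the corruption $x\mapsto(V,P_Vx)$ recovers every finitely supported prior with one call.

\section{Consequences}\label{sec:cons}

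\subsection{Compressive Sensing}
Recall from \cite{dh} that $A$ satisfies RIP$(S,\delta')$ if it preserves squared distances in $S$ up to factors $1\pm\delta'$.

\begin{corollary}\label{cor:rip}
Let $m\le p_0N$ and $m/\log N\to\infty$, and let $Q$ and $1/\varepsilon$ be polynomial in $N$. For every corruption there are a random set $S$ of polynomial size in the unit ball, a random matrix $A$, and a random denoiser that is $\varepsilon$-trained for the uniform prior on $S$, with two properties. The matrix satisfies RIP$(S,o(1))$ with probability $1-o(1)$. Every solver making at most $Q$ calls has mean squared error at least $1-p-o(1)$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:lower} with $L=1$, so that $C=0$ and $M=N^{O(1)}$ suffices. Let $A$ be $p^{-1/2}$ times a matrix with uniformly random orthonormal rows. The Johnson--Lindenstrauss lemma gives the RIP constant $O(\sqrt{\log N/m})$.
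\end{proof}

With an exact projection onto $S$, projected gradient descent recovers $x$ under this RIP \cite{blumensath}. The obstruction is therefore the gap between training loss and projection, and diverse noise does not close it. This does not conflict with the compressive sensing experiments of \cite{dh}: a Gaussian matrix drawn independently of the network corresponds to large $H$.

More generally, Theorem~\ref{thm:lower} and \eqref{eq:C} show that beating the pseudo-inverse by a constant on all priors with $e^k$ atoms requires $mH\ge kN/c$ whenever $\log(NQ/\varepsilon)=o(k)$. The usual rate $m=O(k)$ thus needs $\Omega(N)$ random bits in the sensor, for every corruption.

\subsection{Inpainting}
Suppose the corruption is isotropic Gaussian noise at any mixture of levels, as in \cite{dh}. Then Theorem~\ref{thm:lower} holds for a fixed list $(A_j)$ of rank-$m$ matrices with no rotation. To see this, apply it to $(A_jU)$ with $U$ uniformly random and known to the solver, and replace $S_i$ by $US_i$ and $f(w)$ by $Uf(U^Tw)$. This preserves the training loss and the measurements.

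A fixed mask that hides a constant fraction of the pixels has $C=0$. A uniformly random set of $m$ pixels has $H\le m\log(eN/m)$, so the condition above becomes $m^2\log(eN/m)\ge kN/c$. In a randomly oriented basis, both conclusions hold for every corruption.

\subsection{Super-resolution}
Block averaging is a single matrix, so again $C=0$. Choosing among polynomially many shifts or blur kernels gives only $C=O(\log N)$. With polynomially many calls and inverse-polynomial excess loss, a worst-case guarantee for a Gaussian-trained DAE on these operators must use more about the prior than its size, or more about the network than its loss.

\section{Related Work}

\noindent\textbf{Compressive Sensing with Denoisers}
Denoisers serve as priors in plug-and-play methods \cite{pnp}, in denoising-based AMP \cite{damp} and in \cite{ks}. Rigorous state evolution is known for Lipschitz denoisers with Gaussian or rotation-invariant matrices \cite{bmn,fletcher}. Jalal et al.\ \cite{jalal} obtain covering-number guarantees from a posterior sampler. Lee et al.\ \cite{lee} prove efficient sparse recovery with a Bernoulli--Gaussian diffusion prior. Theorem~\ref{thm:upper} instead assumes only a small excess loss, lets the denoiser depend on the list of matrices, and accounts exactly for the entropy of that list.

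Several of its ingredients are known. Line 8 is the divergence-free correction of \cite{maping}, computed with a random probe as in \cite{ramani}. Step 1 is a pathwise form of Duncan's identity \cite{duncan}. Step 2 is the conditioning technique of AMP theory, in a form close to \cite{lu}. Step 4 uses soft covering \cite{wyner,cuff} and randomly shifted rounding \cite{sz}.

\medskip\noindent\textbf{Lower Bounds}
Gupta et al.\ \cite{gupta} show that diffusion posterior sampling is hard in the worst case under a cryptographic assumption. Xun and Price \cite{xp} prove query lower bounds for unconditional sampling. They use a random codebook, an oracle that is altered off the training distribution, and a coupling with a null oracle. Our proof follows that outline. Chen and Wang \cite{cw} separate masked, uniform and Gaussian corruptions for parallel sampling. These works treat particular corruptions. We know of no earlier recovery bound that holds for all corruptions, which is what Lemma~\ref{lem:flats} and the definition of hidden pairs provide.

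\medskip\noindent\textbf{Information Theory}
The expression $C/N$ is also the secret-key capacity of two Gaussian sources with squared correlation $p$ and public communication rate $H/N$ \cite{wo}. Spherical rearrangement is used in a way similar to Step 2 of Lemma~\ref{lem:flats} in \cite{bow}.

\section{Conclusion}
For randomly oriented sensors with $m\le p_0N$, $H=o(mN)$ and $C/\log N\to\infty$, the training loss of a black-box denoiser guarantees recovery up to log covering number $C$ and no further. Gaussian noise attains this limit.

The optimality is minimax over priors and concerns the best sensor with the given $m$ and $H$. Another corruption may be better for a particular prior or sensor. Our sensor is a random list, and an explicit one with the same constant remains to be found. Finally, the denoiser in Theorem~\ref{thm:lower} is a measurable function, and we do not claim that gradient training produces it. The theorem shows that a guarantee beyond $C$ must use more than the training loss and the covering number.

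\end{document}
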